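\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Problem}{Problem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\BMO}{\mathrm{BMO}}
\title{\bf Backward Mean Field Games with Nonlinear State-Average Coupling:\\ A Necessary and Sufficient Condition for the Direct Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad This paper studies open-loop $N$-agent games of backward stochastic differential equations that are linear-quadratic in each agent's own variables, up to terms of order $1/N$, and nonlinear in the state average. The integrand of each Brownian motion has its own constant weight in the cost. The coupling is a smooth bounded perturbation of a linear one and need not be monotone. We assume that the single-agent problem is uniformly convex and that the consistency condition system has a unique solution, Lipschitz in its data. We prove that all $\epsilon$-Nash equilibria lie within squared distance $C\epsilon+O(1/N)$ of the decentralized strategies, with $C$ independent of the data, if and only if two deterministic conditions hold. The first is of Riccati type. The second says that the level sets of the shooting map of the consistency system, and their limits at infinity, carry no nontrivial laminate in the sense of the calculus of variations. The second condition follows from the first for linear coupling, for scalar states and for equal weights, but not in general. We construct a two-dimensional potential game with a unique, convergent Nash equilibrium in which changing the weight of a single Brownian motion preserves the Riccati condition and creates a continuum of exact Nash equilibria with random limits.

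\section{Introduction}

A mean field game (MFG) can be approached in two ways. The fixed point method \cite{HMC} solves a consistency condition (CC) system for an infinite population and uses it to build approximate equilibria. The direct method \cite{LL} starts from the equilibria of the $N$-agent game and lets $N\to\infty$. A basic question is when the second route leads to the answer given by the first. For forward linear-quadratic (LQ) games, Huang and Zhou \cite{HZ} showed that asymptotic solvability of the feedback game is equivalent to solvability of one non-symmetric Riccati equation. For general forward games, Lacker \cite{Lacker} characterized the limits of approximate equilibria and showed that they can be random. Forward games that are nonlinear only in the state average were studied in \cite{DF,CD}. In the potential games of \cite{CD}, the Nash equilibria converge to minimizers of the potential.

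When each agent must meet a prescribed terminal value, as in hedging problems, the states solve backward stochastic differential equations (BSDEs). Backward LQ MFGs were treated by the fixed point method in \cite{HWW,DHW}. Well-posedness of MFGs with forward-backward states was recently obtained under monotonicity in \cite{ZH}, and propagation of chaos for uncontrolled BSDEs is studied in \cite{LT}. Si and Shi \cite{SS} applied the direct method to a backward LQ game in which the integrand of the $j$-th Brownian motion is charged with its own matrix $S_j$. They proposed coupling in the dynamics and indefinite weights as further problems. We know of no earlier necessary and sufficient condition for the convergence of equilibria in nonlinear backward games.

The dependence of $S_j$ on $j$ turns out to be decisive. The maximum principle attaches an adjoint process $p_i$ to the state $x_i$, and the $j$-th noise moves the pair of averages $(x^{(N)},p^{(N)})$ only along the subspace $\{(v,-S_jv)\}$. In a backward game the integrands are not prescribed, so the population can let any one noise act at order one during an arbitrarily short time. By switching between noises it runs a martingale that zigzags through these subspaces. The laws of such martingales are the \emph{laminates} of the calculus of variations. The contributions of this paper are as follows; the standing assumptions are those of Section 2.

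\begin{itemize}
\item The direct method is valid, in the quantitative sense of Definition \ref{valid}, if and only if a Riccati condition (R) and a laminate condition (L) hold (Theorem \ref{main}). The state average may enter the dynamics and the costs nonlinearly. The weights may be indefinite as long as the single-agent problem is uniformly convex.
\item Condition (R) alone suffices for linear coupling, for scalar states and for equal weights. The direct method is valid for all bounded sequences $S_j\ge0$ if and only if the Riccati matrix of the CC system is bounded and monotone (Corollary \ref{cor}). In this sense monotonicity is necessary.
\item For a class of games in which the averages satisfy a closed system, the same criterion governs exact equilibria. For private terminal values with bounded conditional variances and large $N$, (R) gives a convergent Nash equilibrium and (L) makes it the only one (Theorem \ref{exact}).
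\item Condition (R) does not imply (L). In a two-dimensional example that is stable under perturbation of the potential, one exceptional weight produces a continuum of exact Nash equilibria whose state average stays random as $N\to\infty$ (Theorem \ref{example}).
\end{itemize}

Several ideas are borrowed. Laminates and their duality with directionally convex functions are classical \cite{Pedregal}, and the martingale form of this duality is due to Burkholder \cite{Burkholder} and Aumann and Hart \cite{AH}. The quadratic form argument in Proposition \ref{suffices} is Tartar's \cite{Tartar79}. The four-point configuration of Section 6 appears in \cite{Scheffer,AH,Tartar93}, and placing it on the graph of a gradient follows the counterexamples to elliptic regularity of Scheffer \cite{Scheffer} and M\"uller and \v Sver\'ak \cite{MS}. Our inequality (K) is a martingale analogue of the rigidity estimates for gradients in \cite{FJM,LLP,Borken}. The contraction in Theorem \ref{exact} adapts the small-data argument of Tevzadze \cite{Tevzadze}.

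Section 2 formulates the problem, and Section 3 constructs the decentralized strategies. Section 4 studies the conditions (R) and (L). Section 5 proves the convergence theorems. Section 6 gives the examples, and Section 7 concludes.

\section{Problem formulation}

Fix $T>0$ and independent real Brownian motions $W_1,W_2,\dots$. In the game with $N$ agents, $\{\F_t\}$ is the augmented filtration of $W_1,\dots,W_N$, sums over agents and noises run from $1$ to $N$, and $\E_t=\E[\,\cdot\mid\F_t]$. The space of square integrable adapted processes is $L^2_\F$, with inner product $(\cdot,\cdot)$. The $L^2$ norm of a process or a random variable is $\|\cdot\|$. We write $X^*=\sup_t|X(t)|$, $\Var X=\E|X-\E X|^2$, $|x|_Q^2=\langle Qx,x\rangle$ and $x^{(N)}=\frac1N\sum_ix_i$. Positive constants $c,C,N_0$ may change from line to line. They never depend on $N$ or on the data $(\eta,\xi_1,\dots,\xi_N)$.

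A measurable map $h:[0,T]\times\R^n\to\R^n$ is called \emph{almost linear} if $h(t,m)-h_1(t)m$ is bounded for some bounded matrix function $h_1$, and $h(t,\cdot)$ is $C^3$ with derivatives of orders one to three bounded uniformly in $t$. No smallness is required.

Agent $i$ chooses an $\R^k$-valued control $u_i\in L^2_\F$. Its state $x_i\in\R^n$ solves
\begin{equation}\label{state}
dx_i=\big[Ax_i+Bu_i+f(t,x^{(N)})\big]dt+\sum_jz_{ij}\,dW_j,\qquad x_i(T)=\xi_i,
\end{equation}
and its cost is
\begin{equation}\label{cost}
\begin{aligned}
\mathcal J_i(u_i;u_{-i})={}&\E\int_0^T\Big[\ell^N(t,x_i,x^{(N)})+\frac12|u_i|_R^2+\frac12\sum_j|z_{ij}|^2_{S_j}\Big]dt\\
&+g^N(x_i(0),x^{(N)}(0))-\langle\eta,x_i(0)\rangle .
\end{aligned}
\end{equation}
Put $\epsilon_i(u)=\mathcal J_i(u_i;u_{-i})-\inf_{v\in L^2_\F}\mathcal J_i(v;u_{-i})$. The profile $u$ is an \emph{$\epsilon$-Nash equilibrium} if $\max_i\epsilon_i(u)\le\epsilon$, and a \emph{Nash equilibrium} if this holds with $\epsilon=0$.

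We also use a single-agent backward LQ problem of the type studied in \cite{LZ}:
\begin{equation}\label{single}
\begin{gathered}
dx=(Ax+Bv)dt+\sum_jz_j\,dW_j,\qquad x(T)=\zeta,\\
\mathcal J^0(v;\zeta)=\frac12\E\int_0^T\Big[|x|_Q^2+|v|_R^2+\sum_j|z_j|_{S_j}^2\Big]dt+\frac12|x(0)|_G^2 .
\end{gathered}
\end{equation}

\begin{Assumption}\label{A1}
(i) $A,B,Q,R,R^{-1}$ are bounded measurable functions of $t$, and $(S_j)_{j\ge1}$ is a bounded sequence of constant matrices. The matrices $Q,R,G,S_j$ are symmetric.

(ii) The maps $f$ and $H$ are almost linear, and $H_0:\R^n\to\R^n$ is Lipschitz.

(iii) The costs $\ell^N,g^N$ are measurable and $C^1$ in $(x,m)$, $\ell^N(\cdot,0,0)$ is bounded, and
\begin{align*}
N|\nabla_x\ell^N-Q(t)(x-m)-H(t,m)|+|\nabla_m\ell^N|&\le C(1+|x|+|m|),\\
N|\nabla_xg^N-G(x-m)-H_0(m)|+|\nabla_mg^N|&\le C(1+|x|+|m|).
\end{align*}

(iv) $\mathcal J^0(v;0)\ge c\|v\|^2$ for all $N$ and all $v\in L^2_\F$.
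\end{Assumption}

Part (iv) holds if $Q,G,S_j\ge0$ and $R>0$. Parts (ii) and (iii) cover the tracking costs $\ell^N=\frac12|x-\Gamma(t,m)|_Q^2$ with $\Gamma$ almost linear, for which $H=Q(m-\Gamma)$. In particular they cover the model of \cite{SS} with constant $S_j$ and bounded offset.

\begin{Assumption}\label{A2}
The data consist of $\eta\in\R^n$ and independent, square integrable, $\F_T$-measurable $\xi_1,\dots,\xi_N$ with a common mean $a$.
\end{Assumption}

The data are measured by
\[
\kappa^2=N^{-2}\Big(1+|\eta|^2+\sum_i\E|\xi_i|^2\Big).
\]
Thus $\|\xi^{(N)}-a\|\le\kappa$, and $\kappa^2=O(1/N)$ when $\eta$ and the second moments are bounded.

For $y=(m,\pi)\in\R^{2n}$ let
\[
F(t,y)=\big(Am+f(t,m)-BR^{-1}B^\top\pi,\ -A^\top\pi-H(t,m)\big).
\]
The CC system for $\bar y=(\bar m,\bar\pi)$ is
\begin{equation}\label{CC}
\dot{\bar y}=F(t,\bar y),\qquad\bar\pi(0)+H_0(\bar m(0))=\eta,\qquad\bar m(T)=a .
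\end{equation}
It does not involve the weights $S_j$. The last assumption says that the fixed point method works.

\begin{Assumption}\label{A3}
For every $(\eta,a)\in\R^{2n}$, system (\ref{CC}) has exactly one solution, and $\Theta(\eta,a):=\bar y(0)$ is Lipschitz.
\end{Assumption}

\begin{Problem}
Find necessary and sufficient conditions under which all approximate Nash equilibria of (\ref{state})--(\ref{cost}) approach the strategies determined by (\ref{CC}).
\end{Problem}

\section{Design of the decentralized strategies}

We measure solutions of BSDEs by $\|x^*\|+(\sum_j\|z_j\|^2)^{1/2}$. Our generators are Lipschitz in $x$ and do not contain $z$, so the standard stability estimates hold in this norm with constants independent of $N$.

Let $(x^v,z^v)$ solve the BSDE in (\ref{single}) with $\zeta=0$. If $dp=-(A^\top p+h)dt-\sum_jk_jdW_j$ and $p(0)=-h_0$, then It\^o's formula for $\langle x^v,p\rangle$ gives
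\begin{equation}\label{dual}
\langle h_0,x^v(0)\rangle+(h,x^v)+\sum_j(k_j,z^v_j)=(B^\top p,v).
\end{equation}
Hence the gradient of $\mathcal J^0(\cdot;\zeta)$ at $v$ is $\mathcal G(v,\zeta)=Rv+B^\top p$, where $p$ corresponds to $h=Qx$, $k_j=S_jz_j$ and $h_0=Gx(0)$. The operator $\mathcal G$ is linear and bounded. By Assumption \ref{A1}(iv), $\mathcal G(\cdot,0)$ has a bounded inverse. So the minimizer $\hat u[\zeta]$, defined by $\mathcal G(\hat u[\zeta],\zeta)=0$, is linear and bounded in $\zeta$. The \emph{decentralized strategies} are
\begin{equation}\label{dec}
\bar u_i=\bar u+\hat u[\xi_i-a],\qquad\text{where }\bar u=-R^{-1}B^\top\bar\pi .
\end{equation}
They satisfy $\|\bar u_i\|\le C(1+|\eta|+\|\xi_i\|)\le CN\kappa$. If $\xi_i$ depends only on $W_i$, then so does $\bar u_i$, because $\mathcal G=0$ can be solved in the filtration of $W_i$.

\begin{Definition}\label{valid}
The direct method is \emph{valid} if there are $C,N_0$ such that, for all $N\ge N_0$, all data as in Assumption \ref{A2} and all $\epsilon\ge0$, every $\epsilon$-Nash equilibrium satisfies
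\begin{equation}\label{rate}
\max_i\|u_i-\bar u_i\|^2\le C(\epsilon+\kappa^2).
\end{equation}
\end{Definition}

To an arbitrary profile $u$ we attach the adjoint processes
\begin{equation}\label{adj}
\left\{\begin{aligned}
dp_i&=-\big[A^\top p_i+Q(x_i-x^{(N)})+H(t,x^{(N)})\big]dt-\sum_jS_jz_{ij}\,dW_j,\\
p_i(0)&=\eta-G\big(x_i(0)-x^{(N)}(0)\big)-H_0(x^{(N)}(0)),
\end{aligned}\right.
\end{equation}
and the residuals $e_i=Ru_i+B^\top p_i$. Subtracting the averages in (\ref{state}) and (\ref{adj}) gives
\begin{equation}\label{fluct}
e_i-e^{(N)}=\mathcal G\big(u_i-u^{(N)},\,\xi_i-\xi^{(N)}\big).
\end{equation}
For a symmetric matrix $S$ put $E_Sv=(v,-Sv)\in\R^{2n}$, and let $E_j=E_{S_j}$. With $z_j^{(N)}=\frac1N\sum_iz_{ij}$, the pair $Y=(x^{(N)},p^{(N)})$ satisfies
\begin{equation}\label{mean}
\begin{gathered}
dY=\big[F(t,Y)+(BR^{-1}e^{(N)},0)\big]dt+\sum_jE_jz_j^{(N)}dW_j,\\
p^{(N)}(0)+H_0(x^{(N)}(0))=\eta,\qquad x^{(N)}(T)=\xi^{(N)} .
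\end{gathered}
\end{equation}

\begin{Lemma}\label{gap}
Let Assumptions \ref{A1} and \ref{A2} hold, and put $\omega=\kappa+N^{-1}\max_i\|u_i\|$. For $N\ge N_0$ and every profile $u$,
\[
\|e_i\|^2\le C\big(\epsilon_i(u)+\omega^2\big),\qquad\epsilon_i(u)\le C\big(\|e_i\|^2+\omega^2\big).
\]
\end{Lemma}

\begin{proof}
The average $x^{(N)}$ solves a closed BSDE with control $u^{(N)}$. Estimating it first, and then (\ref{state}), shows that all states have norm at most $CN\omega$. Replace $u_i$ by $u_i+v$. Then $x^{(N)}$ changes by $O(\|v\|/N)$, and $(x_i,z_i)$ changes by $(x^v,z^v)+O(\|v\|/N)$. By Assumption \ref{A1}(iii), the increment $\ell^N(t,x+\delta x,m+\delta m)-\ell^N(t,x,m)$ differs from
\[
\langle Q(x-m)+H(t,m),\delta x\rangle+\tfrac12|\delta x|_Q^2
\]
by at most $C(1+|x|+|m|+|\delta x|+|\delta m|)(|\delta m|+|\delta x|/N)$. The same holds for $g^N$ with $G,H_0$. Using (\ref{dual}) we obtain
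\[
\big|\mathcal J_i(u_i+v;u_{-i})-\mathcal J_i(u_i;u_{-i})-(e_i,v)-\mathcal J^0(v;0)\big|\le C\omega\|v\|+C\|v\|^2/N .
\]
For large $N$ the change of cost therefore lies between $(e_i,v)+c\|v\|^2-C\omega\|v\|$ and $(e_i,v)+C\|v\|^2+C\omega\|v\|$. Taking $v=-\theta e_i$ with a small constant $\theta>0$ in the upper bound gives the first inequality. Minimizing the lower bound gives the second.
\end{proof}

\begin{Theorem}\label{approx}
Under Assumptions \ref{A1}--\ref{A3}, the strategies (\ref{dec}) form a $C\kappa^2$-Nash equilibrium for $N\ge N_0$.
\end{Theorem}

\begin{proof}
For this profile $u^{(N)}=\bar u+\hat u[\xi^{(N)}-a]$. So $(x^{(N)},z^{(N)})$ is within $C\kappa$ of $(\bar m,0)$, and hence $p^{(N)}$ is within $C\kappa$ of $\bar\pi$. Thus $\|e^{(N)}\|\le C\kappa$. By (\ref{fluct}), $e_i=e^{(N)}$. Since $\omega\le C\kappa$, Lemma \ref{gap} gives the claim.
\end{proof}

Thus the decentralized strategies are always an approximate equilibrium. The question is whether there are others far away from them.

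\section{The rigidity conditions}

This section uses only Assumption \ref{A1}(i),(ii). Let $\Phi_{s,t}$ be the flow of $\dot y=F(t,y)$ from time $s$ to time $t$. The \emph{shooting map} $\Psi_t:\R^{2n}\to\R^n$ is the $m$-component of $\Phi_{t,T}$, so $\Psi_s=\Psi_t\circ\Phi_{s,t}$. Gronwall's inequality gives three facts, uniformly in $s$ and $t$:
\begin{itemize}
\item the derivatives of $\Psi_t$ of orders one to three are bounded;
\item $\Psi_t-\Psi_t^\infty$ is bounded, where $\Psi_t^\infty$ is the shooting map of the linear part of $F$;
\item $\Phi_{s,t}-\mathrm{id}$ has Lipschitz constant at most $C|t-s|$.
\end{itemize}

Let $\mathcal H_t$ be the closure of $\{\Psi_t(y+\cdot)-\Psi_t(y):y\in\R^{2n}\}$ under locally uniform convergence. This set is compact, and it contains $\psi(y+\cdot)-\psi(y)$ whenever it contains $\psi$. A \emph{leaf} at time $t$ is the zero set of some $\psi\in\mathcal H_t$. Up to translation, the leaves are the level sets of $\Psi_t$ and of its limits at infinity.

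\begin{Definition}
Let $\Lambda=\bigcup_{j\ge1}E_j\R^n$. \emph{Finite laminates} are defined recursively. Dirac masses on $\R^{2n}$ are finite laminates. If $\nu',\nu''$ are finite laminates whose barycenters differ by an element of $\Lambda$, then so is $\theta\nu'+(1-\theta)\nu''$ for $0<\theta<1$. A \emph{laminate} is a limit of finite laminates in the $2$-Wasserstein distance.
\end{Definition}

We write $\bar\nu$ for the barycenter of $\nu$, $\Var\nu$ for its variance, and $\Var_\nu\psi$ for the variance of $\psi$ under $\nu$. The three conditions are the following.
\begin{itemize}
\item[{\bf (R)}] There is $c>0$ such that $|D\Psi_t(y)\lambda|\ge c|\lambda|$ for all $t\in[0,T]$, $y\in\R^{2n}$ and $\lambda\in\Lambda$.
\item[{\bf (L)}] For every $t\in[0,T]$, every laminate concentrated on a leaf at time $t$ is a Dirac mass.
\item[{\bf (K)}] There is $C$ such that $\Var\nu\le C\Var_\nu\Psi_t$ for all $t\in[0,T]$ and all finite laminates $\nu$.
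\end{itemize}

\begin{Remark}
Where $D_m\Psi_t$ is invertible, put $P=-(D_m\Psi_t)^{-1}D_\pi\Psi_t$. Along a trajectory, $P$ solves the Riccati equation of the linearized CC system with $P(T)=0$, and
\[
D\Psi_tE_j=D_m\Psi_t\,(I+PS_j).
\]
In the LQ case $P$ is the matrix $\bar\Sigma+\bar K$ of \cite{SS}. So (R) is the nonlinear form of the invertibility needed there to solve for $z_{ij}$. It remains meaningful at poles of $P$.
\end{Remark}

A \emph{$\Lambda$-martingale} is a process $M=\sum_j\int_0^\cdot E_jz_j\,dW_j$ with $z_j\in L^2_\F$.

\begin{Lemma}\label{mart}
(i) Let $\nu$ be a finite laminate and $0\le t_1<t_2\le T$. For all large $N$ there is a $\Lambda$-martingale $M$, not depending on $N$ and moving only during $[t_1,t_2]$, such that $\bar\nu+M(T)$ has law $\nu$.

(ii) Let $\phi,\chi$ be continuous functions of at most quadratic growth with $\int\phi\,d\nu\ge\chi(\bar\nu)$ for all finite laminates $\nu$. Then, for every $\Lambda$-martingale $M$, all stopping times $\tau\le\tau'\le T$ and every square integrable $\F_\tau$-measurable $X$,
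\[
\E_\tau\,\phi\big(X+M(\tau')-M(\tau)\big)\ge\chi(X).
\]
\end{Lemma}

\begin{proof}
(i) Let $\nu=\theta\nu'+(1-\theta)\nu''$ with $\bar\nu'-\bar\nu''\in E_j\R^n$. Take an event $\mathcal A$ of probability $\theta$ determined by the increment of $W_j$ over the first half of the interval. The process $(\E_t\mathbf 1_{\mathcal A}-\theta)(\bar\nu'-\bar\nu'')$ is a $\Lambda$-martingale which carries $\bar\nu$ to $\bar\nu'$ or $\bar\nu''$. Continue by induction on the second half.

(ii) Let $\underline\phi(y)$ be the infimum of $\int\phi(y+\cdot)\,d\nu$ over finite laminates with barycenter $0$. This function is upper semicontinuous, and $\chi\le\underline\phi\le\phi$. By the recursive definition it is convex along every line with direction in $\Lambda$. Let a subscript $\delta$ denote convolution with a compactly supported mollifier. Then $D^2\underline\phi_\delta[\lambda,\lambda]\ge0$ for $\lambda\in\Lambda$. By It\^o's formula, $\underline\phi_\delta(X+M(\cdot)-M(\tau))$ is a local submartingale after $\tau$. By quadratic growth and Doob's inequality it is a submartingale. Hence $\E_\tau\phi_\delta(X+M(\tau')-M(\tau))\ge\chi_\delta(X)$. Let $\delta\to0$.
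\end{proof}

\begin{Lemma}\label{had}
Suppose that $|D\Psi_t(y)\lambda|\ge c|\lambda|$ for all $y$ and all $\lambda\in E_S\R^n$. Then $|\psi(y+\lambda)-\psi(y)|\ge c|\lambda|$ for the same $y,\lambda$ and all $\psi\in\mathcal H_t\cup\{\Psi_t^\infty\}$.
\end{Lemma}

\begin{proof}
The derivative of $v\mapsto\Psi_t(y+E_Sv)$ has a uniformly bounded inverse. By Hadamard's global inverse function theorem, this map is a diffeomorphism of $\R^n$. Its inverse, followed by $E_S$, has derivative of norm at most $1/c$. This proves the inequality for $\Psi_t$. It passes to translates and their limits, and to $\Psi_t^\infty=\lim_{r\to\infty}r^{-1}\Psi_t(r\,\cdot)$.
\end{proof}

The next theorem turns the qualitative condition (L) into a linear estimate. Linearity is what allows us to iterate in time afterwards.

\begin{Theorem}\label{korn}
Condition (K) holds if and only if (R) and (L) hold.
\end{Theorem}

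\begin{proof}
Assume (K). Applying it to $\frac12(\delta_y+\delta_{y+r\lambda})$ and letting $r\to0$ gives (R). Translates of finite laminates are finite laminates, so (K) holds with any $\psi\in\mathcal H_t$ in place of $\Psi_t$. Since $\psi$ is Lipschitz, the inequality extends to all laminates. This gives (L).

Now assume (R) and (L). In Steps 1--3 we fix $t$, drop it from the notation, and put $h_a=|\Psi-a|^2$ for $a\in\R^n$. No constant depends on $a$.

\emph{Step 1: a bound at large scales.} Let $X=y+M$, where $M$ is a $\Lambda$-martingale, and let $\tau\le T$ be a stopping time. It\^o's isometry and Lemma \ref{had} give
\begin{equation}\label{large}
c^2\,\E_\tau|X(T)-X(\tau)|^2\le\E_\tau|\Psi^\infty X(T)-\Psi^\infty X(\tau)|^2\le C\big(1+\E_\tau h_a(X(T))\big).
\end{equation}
For the second inequality, note that the conditional variance of $\Psi^\infty X(T)$ is at most $\E_\tau|\Psi^\infty X(T)-a|^2$ and that $\Psi-\Psi^\infty$ is bounded.

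\emph{Step 2: a gap.} We claim that for every $r>0$ there is $\vartheta>0$ such that, for all $a$ and all finite laminates $\nu$,
\begin{equation}\label{sep}
h_a(\bar\nu)\ge r^2\quad\Longrightarrow\quad\int h_a\,d\nu\ge\vartheta .
\end{equation}
Otherwise there are $a_k,\nu_k$ with $h_{a_k}(\bar\nu_k)\ge r^2$ and $\int h_{a_k}d\nu_k\to0$. Let $M_k$ be given by Lemma \ref{mart}(i). Put $\psi_k=\Psi(\bar\nu_k+\cdot)-\Psi(\bar\nu_k)$ and $b_k=a_k-\Psi(\bar\nu_k)$. Then
\[
|b_k|\ge r,\qquad\|\psi_k(M_k(T))-b_k\|\to0 .
\]
Since $|\psi_k-\Psi^\infty|\le C$ and $\E M_k(T)=0$, the sequence $b_k$ is bounded. So $\Psi^\infty M_k(T)$ is the sum of a uniformly bounded variable and a variable tending to $0$ in $L^2$.

For $\zeta=\E\zeta+\sum_j\int_0^T\gamma_jdW_j$ define
\[
\mathcal T\zeta=\sum_j\int_0^TE_j(\Psi^\infty E_j)^{-1}\gamma_j\,dW_j .
\]
The matrices $E_j(\Psi^\infty E_j)^{-1}$ have norm at most $1/c$. By the Burkholder--Davis--Gundy inequality, $\mathcal T$ is bounded on $L^2$ and on $L^4$, uniformly in $N$. Moreover $M_k(T)=\mathcal T(\Psi^\infty M_k(T))$. Hence the variables $|M_k(T)|^2$ are uniformly integrable.

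Along a subsequence, the law of $M_k(T)$ converges in the $2$-Wasserstein distance to a laminate $\nu$ with barycenter $0$, while $\psi_k\to\psi\in\mathcal H_t$ and $b_k\to b$. Then $\nu$ is concentrated on $\{\psi=b\}$, which is a translate of a leaf. By (L), $\nu=\delta_0$. So $b=\psi(0)=0$, contradicting $|b|\ge r$.

\emph{Step 3: the linear estimate.} For $\lambda\in\Lambda$,
\[
D^2h_a[\lambda,\lambda]=2|D\Psi\lambda|^2+2\langle\Psi-a,D^2\Psi[\lambda,\lambda]\rangle .
\]
By (R), we can fix $r>0$ such that this is at least $c^2|\lambda|^2$ on $\{h_a\le4r^2\}$. Let $\nu$ be a finite laminate, let $X=\bar\nu+M$ be as in Lemma \ref{mart}(i), and put $d=\int h_a\,d\nu$. Define
\[
\tau=\inf\{s:h_a(X(s))\ge4r^2\}\wedge T,\qquad\mathcal B=\{h_a(X(\tau))\ge4r^2\}.
\]
Outside $\mathcal B$ we have $\tau=T$. Choose a continuous $\chi$ with $0\le\chi\le\vartheta$ which vanishes on $\{h_a\le r^2\}$ and equals $\vartheta$ on $\{h_a\ge4r^2\}$. By (\ref{sep}), Lemma \ref{mart}(ii) applies with $\phi=h_a$ and gives $\vartheta\,\mathbb P(\mathcal B)\le d$.

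If $h_a(\bar\nu)\ge4r^2$, then $\tau=0$ and $X(\tau)=\bar\nu$. Otherwise It\^o's formula yields
\[
\tfrac12c^2\,\E|X(\tau)-\bar\nu|^2\le\E h_a(X(\tau))\le d+4r^2\,\mathbb P(\mathcal B).
\]
Integrating (\ref{large}) over $\mathcal B$ gives $\E|X(T)-X(\tau)|^2\le C(\mathbb P(\mathcal B)+d)$. Altogether $\Var\nu\le Cd$. The choice $a=\int\Psi\,d\nu$ proves the inequality in (K) at time $t$, with a constant $C_t$.

\emph{Step 4: uniformity in time.} Let the law of $X$ be a finite laminate with barycenter $y$. The law of $X'=\Phi_{s,t}(y)+X-y$ is also a finite laminate, and
\[
|\Psi_s(X)-\Psi_t(X')|\le C|\Phi_{s,t}(X)-X'|\le C|t-s||X-y|.
\]
Therefore $\Var X\le2C_t\Var\Psi_s(X)+CC_t|t-s|^2\Var X$. So the inequality holds with constant $4C_t$ for all $s$ near $t$. Compactness of $[0,T]$ finishes the proof.
\end{proof}

\begin{Proposition}\label{apriori}
Assume (K). Let $Y=(m,\pi)$ solve $dY=[F(t,Y)+\rho]dt+dM$, where $\rho\in L^2_\F$ and $M$ is a $\Lambda$-martingale. For every $s\in[0,T]$ and every square integrable $\F_s$-measurable $a$,
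\[
|\Psi_s(Y(s))-a|^2+\E_s|M(T)-M(s)|^2\le C\,\E_s\Big[|m(T)-a|^2+\int_s^T|\rho|^2dt\Big].
\]
\end{Proposition}

\begin{proof}
Let $s\le t\le(s+\delta)\wedge T$. Put $\mu=\E_s|M(t)-M(s)|^2$, $\varrho=\E_s\int_s^t|\rho|^2dr$ and
\[
X=\Phi_{s,t}(Y(s))+M(t)-M(s).
\]
The inequalities of Gronwall and Doob give
\begin{equation}\label{short}
\E_s\sup_{s\le r\le t}|Y(r)-\Phi_{s,r}(Y(s))|^2\le C(\mu+\varrho).
\end{equation}
Inserting this in the equation for $Y$ gives $\E_s|Y(t)-X|^2\le C\delta^2\mu+C\varrho$.

By (K), Lemma \ref{mart}(ii) applies to $\phi(y)=C|\Psi_t(y)-a|^2-|y|^2$ and $\chi(y)=-|y|^2$ for each constant $a$. It gives $\mu\le C\E_s|\Psi_t(X)-a|^2$. The right side is a polynomial in $a$, so the bound also holds for $\F_s$-measurable $a$. Hence
\[
\mu\le C\E_s|\Psi_t(Y(t))-a|^2+C\delta^2\mu+C\varrho .
\]
Fix $\delta$ with $C\delta^2\le\frac12$. Since $\Psi_s(Y(s))=\Psi_t(\Phi_{s,t}(Y(s)))$, estimate (\ref{short}) now yields
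\[
|\Psi_s(Y(s))-a|^2+\mu\le C\E_s|\Psi_t(Y(t))-a|^2+C\varrho .
\]
Iterate this over at most $\lceil T/\delta\rceil$ intervals and use $\Psi_T(Y(T))=m(T)$.
\end{proof}

\begin{Proposition}\label{suffices}
(i) Condition (R) implies (L) if $f$ and $H$ are affine in $m$, or if all $S_j$ are equal, or if $n=1$.

(ii) Conditions (R) and (L) hold for every bounded sequence $S_j\ge0$ if and only if
\begin{equation}\label{mono}
(D_m\Psi_t(y))^{-1}\text{ exists and is bounded, and }P+P^\top\ge0,\text{ for all }(t,y).
\end{equation}
\end{Proposition}

\begin{proof}
We first record a test. Suppose that a quadratic form $q$ satisfies $q\le0$ on $\Lambda$, and $q(y-y')>0$ for any two distinct points of a leaf. By induction and passage to the limit, $\int q(y-\bar\nu)\,\nu(dy)\le0$ for every laminate. This integral equals $\frac12\iint q(y-y')\,\nu(dy)\nu(dy')$. Hence (L) holds.

(i) In the affine case $\Psi_t-\Psi_t^\infty$ is constant, and the first inequality of (\ref{large}), which uses only (R), gives (K). If all weights are equal, a laminate lives on a translate of the subspace $\Lambda$. By Lemma \ref{had}, this translate meets a leaf at most once.

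Let $n=1$, $s_-=\inf_jS_j$ and $s_+=\sup_jS_j$. The function $\partial_m\Psi_t-s\,\partial_\pi\Psi_t$ is continuous in $t$ and equals $1$ at $t=T$. By (R) it is therefore at least $c$ when $s=S_j$. Being affine in $s$, it is at least $c$ on $[s_-,s_+]$. By Lemma \ref{had}, distinct points of a leaf never differ by a vector $E_sv$ with $s\in[s_-,s_+]$. These vectors are exactly those on which $q=(\pi+s_-m)(\pi+s_+m)$ is nonpositive. The test applies.

(ii) Condition (R) for $S_j\equiv0$ gives the bounded inverse. If $v^\top Pv<0$ at some $(t,y)$, then $S=-vv^\top/(v^\top Pv)\ge0$ satisfies $(I+PS)Pv=0$ with $Pv\neq0$. So (R) fails for $S_j\equiv S$.

Conversely, assume (\ref{mono}) and let $S\ge0$. If $w=-PSw$, then $0\le\langle Sw,w\rangle=-\langle Sw,PSw\rangle\le0$, so $Sw=0$ and $w=0$. By compactness, $(I+PS)^{-1}$ is bounded when $P$ is bounded and monotone and $0\le S\le\bar sI$. This gives (R), and shows that Lemma \ref{had} applies to every $S\ge0$.

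Let $(m,\pi)$ be the difference of two distinct points of a leaf. Taking $S=0$ shows that $\pi\ne0$. Also $\langle m,\pi\rangle\ge0$, since otherwise $\pi=-Sm$ with $S=-\pi\pi^\top/\langle m,\pi\rangle\ge0$. If $0\le S_j\le\bar sI$ for all $j$, the test applies with $q=\bar s\langle m,\pi\rangle+|\pi|^2$.
\end{proof}

\section{The asymptotic analysis}

We now prove the main result.

\begin{Theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A3} hold. The direct method is valid if and only if (R) and (L) hold. In that case, for $N\ge N_0$, every $\epsilon$-Nash equilibrium also satisfies $\E\sup_t|x^{(N)}(t)-\bar m(t)|^2\le C(\epsilon+\kappa^2)$.
\end{Theorem}

\begin{proof}
By Theorem \ref{korn} we may replace (R) and (L) by (K).

\emph{Sufficiency.} Let $u$ be an $\epsilon$-Nash equilibrium. Put $e=\max_i\|e_i\|$ and $\Delta=\max_i\|u_i-\bar u_i\|$. Let $M$ be the martingale part of $Y$ in (\ref{mean}). Proposition \ref{apriori} with $s=0$ gives
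\[
|\Psi_0(Y(0))-a|+\|M(T)\|\le C(\kappa+e).
\]
The deterministic trajectory starting at $Y(0)$ solves (\ref{CC}) with data $(\eta,\Psi_0(Y(0)))$. So $Y(0)=\Theta(\eta,\Psi_0(Y(0)))$. Assumption \ref{A3} and Gronwall's inequality give
\begin{equation}\label{meanbound}
\|(Y-\bar y)^*\|\le C(\kappa+e).
\end{equation}
Since $u^{(N)}=R^{-1}(e^{(N)}-B^\top p^{(N)})$, it follows that $\|u^{(N)}-\bar u\|\le C(\kappa+e)$. By (\ref{fluct}),
\[
\|u_i-u^{(N)}-\hat u[\xi_i-\xi^{(N)}]\|\le Ce,
\]
and $\|\hat u[\xi^{(N)}-a]\|\le C\kappa$. Hence $\Delta\le C(\kappa+e)$. As $\omega\le C\kappa+\Delta/N$, Lemma \ref{gap} gives $e\le C(\sqrt\epsilon+\kappa+\Delta/N)$. For large $N$ we conclude that $\Delta+e\le C(\sqrt\epsilon+\kappa)$. Together with (\ref{meanbound}), this proves both estimates.

\emph{Necessity.} Fix $t\in[0,T]$ and a finite laminate $\nu$. Let $[t_1,t_2]\subset[0,T]$ be an interval of length $\delta$ containing $t$, and take $M=\sum_j\int E_jz_jdW_j$ from Lemma \ref{mart}(i). Define $Y=(m,\pi)$ by
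\begin{equation}\label{test}
dY=F(s,Y)ds+dM,\qquad Y(0)=\Phi_{t,0}(\bar\nu).
\end{equation}
As $\delta\to0$ we have $\|Y(t_2)-\bar\nu-M(T)\|\to0$. Since $m(T)=\Psi_{t_2}(Y(t_2))$, it follows that
\begin{equation}\label{limit}
\|m(T)-\Psi_t(\bar\nu+M(T))\|\to0 .
\end{equation}
For $a\in\R^n$ put
\[
\eta=\pi(0)+H_0(m(0)),\qquad u^\circ=-R^{-1}B^\top\pi,\qquad\sigma=\|m(T)-a\|.
\]
The pair $(m,z)$ solves the averaged state equation with control $u^\circ$ and terminal value $m(T)$. The pair $(\bar m,0)$ solves it with $\bar u$ and $a$. Therefore
\begin{equation}\label{lower}
\Var\nu=\|M(T)\|^2\le C\sum_j\|z_j\|^2\le C\big(\|u^\circ-\bar u\|^2+\sigma^2\big).
\end{equation}

In the $N$-agent game take $\xi_i=a$ and $u_i=u^\circ$ for all $i$. Then $\bar u_i=\bar u$, and all states coincide and lie within $C\sigma$ of $(m,z)$. Comparing (\ref{adj}) with the equation for $\pi$ gives $\|p_i-\pi\|\le C\sigma$, so $\|e_i\|\le C\sigma$. Also $\omega\to0$ as $N\to\infty$. By Lemma \ref{gap}, the profile is a $(C\sigma^2+o(1))$-Nash equilibrium. Validity of the direct method gives $\|u^\circ-\bar u\|\le C\sigma$, and (\ref{lower}) gives $\Var\nu\le C\sigma^2$. The constant does not depend on $t,\nu,\delta$ or $a$. Take $a=\E m(T)$ and let $\delta\to0$. By (\ref{limit}) we obtain (K).
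\end{proof}

\begin{Remark}
If a level set $\{\Psi_t=a\}$ carries a laminate of positive variance, then convergence itself fails. Indeed, approximate it by finite laminates with the same barycenter, so that the data $\eta$ and $\xi_i=a$ above stay fixed. Choose $\delta\to0$ so that $\sigma\to0$, and let the approximation improve slowly with $N$. This gives $\epsilon_N$-Nash equilibria with $\epsilon_N\to0$ which, by (\ref{lower}), stay at a positive distance from $\bar u$.
\end{Remark}

Theorem \ref{main} and Proposition \ref{suffices} give the following.

\begin{Corollary}\label{cor}
Let Assumptions \ref{A1} and \ref{A3} hold.

(i) If $f,H$ are affine in $m$, or all $S_j$ are equal, or $n=1$, then the direct method is valid if and only if (R) holds.

(ii) If $Q,G\ge0$ and $R>0$, then the direct method is valid for every bounded sequence $S_j\ge0$ if and only if (\ref{mono}) holds.
\end{Corollary}

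We turn to exact equilibria. Assumption \ref{A1}(iii) does not make $\mathcal J_i$ convex in $u_i$, so we specify the terms of order $1/N$. Let $x^{(N)}_{-i}$ be the average of the states of the other $N-1$ agents. We say that the game \emph{aggregates exactly} if $f=0$ and
\begin{equation}\label{agg}
\begin{aligned}
\ell^N&=\tfrac12|x_i-\Gamma_1(t)x^{(N)}_{-i}|_Q^2+N\big[V(t,x^{(N)})-V(t,x^{(N)}-x_i/N)\big],\\
g^N&=\tfrac12|x_i-\Gamma_0x^{(N)}_{-i}|_G^2,
\end{aligned}
\end{equation}
where $\Gamma_0,\Gamma_1$ are bounded matrices and $\nabla V$ is almost linear. The term with $V$ charges each agent its own contribution to the aggregate cost $NV(t,x^{(N)})$. Assumption \ref{A1}(ii),(iii) holds with $H=Q(I-\Gamma_1)m+\nabla V$ and $H_0=G(I-\Gamma_0)m$.

\begin{Proposition}\label{reduce}
Let Assumptions \ref{A1} and \ref{A2} hold, and let the game aggregate exactly. For $N\ge N_0$, the map $u\mapsto(x^{(N)},p^{(N)})$ is a bijection from the Nash equilibria onto the solutions $Y=(m,\pi)$ of
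\begin{equation}\label{ham}
dY=F(t,Y)dt+dM,\qquad\pi(0)+H_0(m(0))=\eta,\qquad m(T)=\xi^{(N)},
\end{equation}
where $M$ ranges over the $\Lambda$-martingales. The equilibrium corresponding to $Y$ is
\begin{equation}\label{eq}
u_i=-R^{-1}B^\top\pi+\hat u^N[\xi_i-\xi^{(N)}],
\end{equation}
where $\hat u^N$ is a linear operator within $C/N$ of $\hat u$.
\end{Proposition}

\begin{proof}
Since $f=0$, agent $i$ does not move the other states. With those fixed, the running and initial costs have Hessians $Q+D^2V/N$ and $G$ in $x_i$. So $\mathcal J_i$ is convex in $u_i$ for large $N$. The corresponding gradients are $Q^N(x_i-x^{(N)})+H(t,x^{(N)})$ and $G^N(x_i-x^{(N)})+H_0(x^{(N)})$, where
\[
Q^N=Q\Big(I+\frac{\Gamma_1}{N-1}\Big),\qquad G^N=G\Big(I+\frac{\Gamma_0}{N-1}\Big).
\]
By (\ref{dual}), $u$ is a Nash equilibrium if and only if all residuals vanish when $Q,G$ are replaced by $Q^N,G^N$ in (\ref{adj}).

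This replacement does not change $p^{(N)}$ or $e^{(N)}$. In (\ref{fluct}) it changes $\mathcal G$ to an operator $\mathcal G^N=\mathcal G+O(1/N)$. Hence $\mathcal G^N(v,\zeta)=0$ has a unique solution $v=\hat u^N[\zeta]$, and $\hat u^N=\hat u+O(1/N)$. The equilibrium conditions become $e^{(N)}=0$ and $u_i-u^{(N)}=\hat u^N[\xi_i-\xi^{(N)}]$. By (\ref{mean}) they imply (\ref{ham}) and (\ref{eq}).

Conversely, given a solution of (\ref{ham}), define $u$ by (\ref{eq}). Then $u^{(N)}=-R^{-1}B^\top\pi$. Uniqueness for the averaged state and adjoint equations gives $(x^{(N)},p^{(N)})=Y$, and both conditions hold.
\end{proof}

\begin{Theorem}\label{exact}
Let Assumptions \ref{A1} and \ref{A3} hold, and let the game aggregate exactly.

(i) Conditions (R) and (L) hold if and only if the requirement of Definition \ref{valid} holds for $\epsilon=0$.

(ii) Assume (R). Let the data satisfy Assumption \ref{A2}, with each $\xi_i$ depending only on $W_i$ and $\E_t|\xi_i-\E_t\xi_i|^2\le b^2$ for all $t$. For $N\ge N_0(1+b^2)$ there is a Nash equilibrium with $\max_i\|u_i-\bar u_i\|^2\le Cb^2/N$. If (L) also holds, it is the only Nash equilibrium.
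\end{Theorem}

\begin{proof}
(i) One direction is contained in Theorem \ref{main}. For the other, take $Y,\eta,u^\circ,\sigma$ as in (\ref{test}) and the lines after it, with $a=\E m(T)$. Put $\xi_1=a+N(m(T)-a)$ and $\xi_i=a$ for $i\ge2$. These variables are independent with mean $a$. Moreover $\xi^{(N)}=m(T)$, and $\kappa\to\sigma$ as $N\to\infty$. By Proposition \ref{reduce} there is a Nash equilibrium with $u^{(N)}=u^\circ$. The average of the $\bar u_i$ is $\bar u+\hat u[m(T)-a]$. So (\ref{rate}) with $\epsilon=0$ gives $\|u^\circ-\bar u\|\le C\sigma$. Now (\ref{lower}) and (\ref{limit}) give (K).

(ii) For $X=\sum_j\int\gamma_jdW_j$ write $|\gamma|^2=\sum_j|\gamma_j|^2$ and $\|X\|_\BMO^2=\sup_t\|\E_t\int_t^T|\gamma|^2ds\|_{L^\infty}$. We use the following standard inequalities \cite{Kazamaki,DT}. In them $U$ is continuous and adapted, $X'$ has integrand $\gamma'$, and $C$ is universal:
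\begin{equation}\label{bmo}
\begin{gathered}
\big\||U||\gamma|\big\|\le C\|X\|_\BMO\|U^*\|,\qquad
\Big\|\int_0^T|\gamma||\gamma'|dt\Big\|\le C\|X\|_\BMO\|X'(T)\|,\\
\E_t\Big(\int_t^T|\gamma|^2ds\Big)^2\le2\|X\|_\BMO^4 .
\end{gathered}
\end{equation}
Given $\F_t$, the $\xi_i$ are independent. So $\E_t|\xi^{(N)}-\E_t\xi^{(N)}|^2\le\beta^2$, where $\beta=b/\sqrt N$.

For a large constant $C_1$, let $\mathcal X$ be the set of pairs $(y,M)$, where $y\in\R^{2n}$ and $M=\sum_j\int E_jz_jdW_j$ satisfies $\|M\|_\BMO\le C_1\beta$. It is complete for the distance $|y-y'|+\|M(T)-M'(T)\|$. Given $(y,M)\in\mathcal X$, solve $dY=F(t,Y)dt+dM$ with $Y(0)=y$. Define $\Xi$ and $\gamma_j$ by
\[
\Xi=\xi^{(N)}-\frac12\sum_j\int_0^TD^2\Psi_t(Y)[E_jz_j,E_jz_j]\,dt=\E\Xi+\sum_j\int_0^T\gamma_j\,dW_j .
\]
Using (R), map $(y,M)$ to the pair $(\tilde y,\tilde M)$ given by
\[
\tilde y=\Theta(\eta,\E\Xi),\qquad\tilde z_j=\big(D\Psi_t(Y)E_j\big)^{-1}\gamma_j .
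\]
The function $\Psi$ is absolutely continuous in $t$, with $\partial_t\Psi+D\Psi\,F=0$. So It\^o's formula gives
\[
m(T)-\xi^{(N)}=\Psi_0(y)-\E\Xi+\sum_j\int_0^T\big(D\Psi_t(Y)E_jz_j-\gamma_j\big)dW_j .
\]
Hence the fixed points of the map are exactly the solutions of (\ref{ham}) that lie in $\mathcal X$.

By the last inequality in (\ref{bmo}), the martingales $\E_t\Xi-\E\Xi$ and $\tilde M$ have BMO norm at most $C(\beta+C_1^2\beta^2)$, with $C$ independent of $C_1$. This is at most $C_1\beta$ if $C_1\ge2C$ and $\beta$ is small. So the map preserves $\mathcal X$.

Take two points of $\mathcal X$ at distance $d$, and write $\delta$ for differences. Then $\|(\delta Y)^*\|\le Cd$, and
\[
|\delta\Xi|\le C\int_0^T\big(|\delta Y||z|^2+|\delta z|(|z|+|z'|)\big)dt,\qquad|\delta\tilde z|\le C|\delta\gamma|+C|\delta Y||\gamma| .
\]
By (\ref{bmo}), the images are at distance at most $C(C_1\beta+C_1^2\beta^2)d$. So the map is a contraction for small $\beta$.

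Its fixed point satisfies $|\Psi_0(y)-a|+\|M(T)\|\le C\beta$. As in (\ref{meanbound}), $\|(Y-\bar y)^*\|\le C\beta$. Comparing (\ref{eq}) with (\ref{dec}) gives $\|u_i-\bar u_i\|\le C\beta$.

Finally, assume (L). Proposition \ref{apriori} with $a=\E_s\xi^{(N)}$ shows that every solution of (\ref{ham}) has $\|M\|_\BMO\le C\beta$. If $C_1$ was chosen large enough, every solution lies in $\mathcal X$. So there is only one.
\end{proof}

\section{Examples}

Condition (R) is a real restriction already for LQ games. Take $n=1$, $A=f=0$, $B=Q=R=S_j=1$ and $\ell^N=\frac12|x-2m|^2$. Then $\Psi_t=m\cos(T-t)-\pi\sin(T-t)$ and $P=\tan(T-t)$. So the global solvability of the Riccati equations stated in \cite[Section 3]{SS} needs an additional hypothesis. Condition (R) holds exactly when $T<3\pi/4$, and thus survives the pole of $P$.

The second example shows that (L) cannot be omitted. Let $n=k=2$ and $T=3$, and consider
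\begin{equation}\label{game}
\begin{gathered}
dx_i=\mathbf 1_{[2,3]}(t)\,u_i\,dt+\sum_jz_{ij}\,dW_j,\qquad x_i(3)=\xi_i=\big(W_i(3)-W_i(2)\big)(1,1)^\top,\\
\begin{aligned}
\mathcal J_i={}&\frac12\E\int_0^3\Big[|u_i|^2+\sum_j|z_{ij}|^2_{S_j}\Big]dt+\frac s2|x_i(0)|^2\\
&+N\,\E\int_1^2\big[V(x^{(N)})-V(x^{(N)}-x_i/N)\big]dt .
\end{aligned}
\end{gathered}
\end{equation}
This is a potential game, and it aggregates exactly. The weights will take the two values
\[
S'=\operatorname{diag}(0,s),\qquad S''=\operatorname{diag}(s,0).
\]
Let $J(\alpha_1,\alpha_2)=(-\alpha_2,\alpha_1)$ be the rotation by a right angle.

\begin{Theorem}\label{example}
There are $s_0,\delta_0>0$ and $V_0\in C^5(\R^2)$, quadratic outside a ball, with the following properties. Let $s\ge s_0$, and let $V-V_0$ be a compactly supported $C^4$ function with $C^2$ norm at most $\delta_0$.

(i) Assumptions \ref{A1}--\ref{A3} and (R) hold for every choice of weights $S_j\in\{S',S''\}$.

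(ii) If all the weights are equal, then for large $N$ the game (\ref{game}) has exactly one Nash equilibrium, and $\max_i\|u_i-\bar u_i\|^2\le C/N$.

(iii) Let $S_1=S'$ and $S_j=S''$ for all $j\ge2$. Let $\alpha=(\int\sigma_1dW_1,\int\sigma_2dW_2)$ be any martingale on $[0,\frac12]$ that is adapted to $(W_1,W_2)$ and stays in $[-\frac12,\frac12]^2$. For every $N\ge N_0$, with $N_0$ independent of $\alpha$, there is a Nash equilibrium such that
\[
x^{(N)}=\alpha+\tfrac4sJ\alpha\ \text{ on }[0,\tfrac12],\qquad\Var x^{(N)}(1)\ge4,
\]
and $x^{(N)}$ does not depend on $N$ on $[0,2]$. In particular (L) fails.
\end{Theorem}

\begin{proof}
\emph{Step 1: the potential.} Put
\[
w(m)=\tfrac16(m_1-2)_+^6\,e^{-78(m_2-1)},\qquad V_1(m)=\sum_{r=0}^3w(J^rm).
\]
The function $V_1$ is nonnegative, $C^5$, invariant under $J$, and convex in each variable separately. Near $(3,1)$ it equals $w$, so
\begin{equation}\label{jet}
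\nabla V_1(3,1)=(1,-13),\qquad D^2V_1(3,1)=\begin{pmatrix}5&-78\\-78&1014\end{pmatrix}.
\end{equation}
Let $\chi$ be smooth, even and convex, with $\chi(r)=|r|$ for $|r|\ge1$. Let $V_2=L(|m|^2-25)$, where $L\ge1$ is so large that $V_2\ge V_1+1$ for $6\le|m|\le7$. Define
\[
V_0=\tfrac12\big(V_1+V_2+\chi(V_1-V_2)\big)\ \text{ for }|m|\le7,\qquad V_0=V_2\ \text{ for }|m|\ge6 .
\]
The two formulas agree on the overlap, and $V_0=V_1$ for $|m|\le4$. The first formula is a convex nondecreasing function of $(V_1,V_2)$. Hence $V_0$ is convex in each variable separately. If $\delta_0\le\frac12$, then $\partial_{11}V,\partial_{22}V\ge-\frac12$ and $|D^2V|\le L'$, where $L'$ depends only on $V_0$.

\emph{Step 2: proof of (i) and (ii).} Assumptions \ref{A1} and \ref{A2} are immediate. The flow is $\dot m=-\mathbf 1_{[2,3]}\pi$, $\dot\pi=-\mathbf 1_{[1,2]}\nabla V(m)$. Thus
\[
\Psi_t=m-(3-t)\pi\quad(t\ge2),\qquad\Psi_t=m-\pi+\min\{1,2-t\}\nabla V(m)\quad(t\le2).
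\]
So $D\Psi_tE_j$ equals $I+(3-t)S_j\ge I$ or $I+S_j+\theta D^2V$ with $0\le\theta\le1$. The latter matrix is bounded, and its determinant is at least $s/2-L'^2\ge1$ for large $s$. This proves (R).

System (\ref{CC}) reduces to $\bar\pi(0)=\eta-s\bar m(0)$ and
\[
(1+s)\bar m(0)+\nabla V(\bar m(0))=a+\eta .
\]
The left side is strongly monotone and Lipschitz for $s\ge L'$. This gives Assumption \ref{A3}. Part (ii) now follows from Proposition \ref{suffices}(i) and Theorem \ref{exact}(ii).

\emph{Step 3: four points on a leaf.} The vectors
\[
\lambda_1=\big((1,\tfrac4s),(0,-4)\big)\in E_{S'}\R^2,\qquad\lambda_2=\big((-\tfrac4s,1),(4,0)\big)\in E_{S''}\R^2
\]
satisfy $\alpha_1\lambda_1+\alpha_2\lambda_2=(\alpha+\frac4sJ\alpha,\,-4J\alpha)$. This point lies on $\{\Psi_1=0\}$ if and only if
\begin{equation}\label{zero}
\alpha+\tfrac4sJ\alpha+\nabla V\big(\alpha+\tfrac4sJ\alpha\big)+4J\alpha=0 .
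\end{equation}
Consider first $V=V_0$ and $s=\infty$. By (\ref{jet}), $\alpha=(3,1)$ is a solution, since $(3,1)+(1,-13)+(-4,12)=0$. The Jacobian determinant there is $6\cdot1015-82\cdot74=22\ne0$. By symmetry the same holds at every $J^r(3,1)$. Nondegenerate zeros persist under $C^1$-small perturbations. So for large $s_0$ and small $\delta_0$, equation (\ref{zero}) has solutions $k_0,k_1,k_2,k_3$ within $\frac14$ of
\[
(3,1),\quad(-1,3),\quad(-3,-1),\quad(1,-3).
\]

\emph{Step 4: a martingale that ends at these points.} The horizontal lines through $k_0,k_2$ and the vertical lines through $k_1,k_3$ bound a rectangle containing $[-\frac12,\frac12]^2$ in its interior. Let $c_r$ be its corner near $J^r(1,1)$, with indices modulo $4$. Then $c_r$ lies strictly inside the segment $[k_r,c_{r+1}]$. This segment is horizontal for even $r$ and vertical for odd $r$.

Divide $[\frac12,1)$ into infinitely many consecutive intervals. Extend $\alpha$ by performing one splitting on each of them, as in Lemma \ref{mart}(i), with the splitting probability determined by the current position. Use $W_1$ for horizontal splittings and $W_2$ for vertical ones. The first two splittings send $\alpha(\frac12)$ to a vertical side of the rectangle and then to a corner. After that, a point at $c_r$ is split between $k_r$ and $c_{r+1}$, and a point at $k_r$ stays there.

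Each splitting from a corner ends at some $k_r$ with probability bounded below. So $\alpha$ is absorbed before time $1$ almost surely. We obtain a bounded martingale $\alpha=(\int\sigma_1dW_1,\int\sigma_2dW_2)$ on $[0,1]$ with $\alpha(1)\in\{k_0,k_1,k_2,k_3\}$.

\emph{Step 5: the equilibrium.} On $[0,1]$, where $F=0$, let $Y=(m,\pi)=\alpha_1\lambda_1+\alpha_2\lambda_2$. This is a $\Lambda$-martingale, and $Y(0)=0$ satisfies the initial condition in (\ref{ham}) with $\eta=0$. By (\ref{zero}), $\Psi_1(Y(1))=0$. On $[1,2]$ let $Y$ follow the flow, so that $\Psi_2(Y(2))=0$. On $[2,3]$ solve $dY=F\,dt+\sum_jE_jz_jdW_j$ with
\[
z_j=N^{-1}\big(I+(3-t)S_j\big)^{-1}(1,1)^\top .
\]
Then $d\Psi_t(Y)=N^{-1}\sum_j(1,1)^\top dW_j$ on $[2,3]$, and so $m(3)=\xi^{(N)}$.

Thus $Y$ solves (\ref{ham}), and Proposition \ref{reduce} gives a Nash equilibrium with $x^{(N)}=m$. On $[0,2]$ the process $m$ does not depend on $N$. Moreover $\E m(1)=0$ and $|m(1)|\ge|\alpha(1)|\ge2$, so $\Var m(1)\ge4$. Since (R) holds, Theorem \ref{main} shows that (L) fails.
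\end{proof}

\begin{Remark}
The game with $S_j\equiv S''$ and the game in (iii) have the same CC system, and the same decentralized strategy for every agent except the first. By Theorem \ref{exact}(ii), both have an equilibrium converging to these strategies, and Step 2 shows that the Riccati condition holds along every trajectory of both. So none of these tests detects the additional equilibria.
\end{Remark}

\section{Conclusion}

For backward games with nonlinear state-average coupling and a well-posed CC system, we have characterized the validity of the direct method by a Riccati condition and a laminate condition. The second condition is automatic in LQ games. It is needed in general once the state has dimension at least two and the noises carry different weights.

Three questions are left open. (i) The proof of Theorem \ref{korn} uses finite-dimensional compactness, so coupling through the whole empirical distribution is not covered. (ii) The weights $S_j$ are constant in time, and the strategies are open-loop. (iii) We do not know whether every failure of (L) produces non-convergent \emph{exact} equilibria for identically distributed terminal values, as it does in Theorem \ref{example}.

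\end{document}
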